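# The Cost of Robust Identification from Incomplete Positive Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner of one constraint observes only the strings that the other constraints of the language let through. We determine how many examples this costs. To each language we assign a *dimension*, the size of the largest disjunction that can be embedded in it by independent substitutions. One polynomial-time algorithm learns every language of dimension at most $d$, up to the interference, from $O(n^d)$ positive examples, provided that the observable strings have a context-free grammar of size $n$. For every class closed under inverse non-erasing morphisms, the exponent is exact: dimension $d$ requires $\Omega(n^d)$ examples, and infinite dimension requires $2^{\Omega(n)}$. A parallel result holds for finite automata. Bounded dimension is preserved by arbitrary intersections and bounded unions. This gives a compositional theory of efficient learning which covers the strictly local, strictly piecewise, reversible and substitutable languages.

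**Keywords:** identification in the limit, grammatical inference, characteristic samples, test sets, substitutable languages, subregular languages

## 1 Introduction

This paper concerns efficient learning from positive data when a target language $L$ is visible only through its intersection with another language $M$. Kaelbling, Lambert and Heinz [10] introduced this form of robustness as a step towards a compositional theory of learning. Their positive results cover the finite languages and several subregular classes. They do not bound the amount of data, and their learner for multiple tiers runs exponentially many learners in parallel. We ask which classes remain *efficiently* learnable under interference, and which can be combined without losing efficiency.

As an example, suppose a learner has seen every string of $\{a,b\}\{c,d\}\{e,f\}$ except $bdf$. If the target bans certain adjacent pairs, then $bdf$ must be well formed, and its absence is due to some other constraint. If the target may instead require a letter from some set, then nothing follows, for that set could be $\{a,c,e\}$. Constraints of the second kind express arbitrarily large disjunctions. We show that this is the only obstacle to efficient robust learning.

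There are three main results.

1. Bounded dimension is preserved by arbitrary intersections, bounded unions and inverse images under a fixed sequential function (Theorem 1).
2. One polynomial-time learner serves all languages of dimension at most $d$. It never overgeneralizes, and it covers a context-free language with a grammar of size $n$ once it has seen $O(n^d)$ particular strings (Theorem 2).
3. For every class closed under inverse non-erasing morphisms, the dimension is exactly the exponent of the number of examples needed under interference. If it is infinite, exponentially many are needed, however much computation is allowed (Theorem 3).

The closest earlier work is on distributional learning. Efficient learners from positive data are known for the reversible languages [1], their function-distinguishable extension [5], and the substitutable context-free languages [3]. Yoshinaka [17, 18] and Kuriyama [14] relativize substitutability to a finite typing of strings, a device we borrow, and Kuriyama [15] treats multiple context-free languages in this way. These methods infer a fourth string from three. The typed substitutable languages all have dimension at most one. Dimension two already contains the inherently ambiguous language $\{a^ib^jc^k : i=j \text{ or } j=k\}$, which is not substitutable under any finite typing. To our knowledge, no polynomial learner was known even for unions of two substitutable context-free languages.

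On incomplete data, Kobayashi and Yokomori [13] show that the least $k$-reversible superset of a regular language can be identified from positive data. Kleinberg and Wei [12] characterize identification from arbitrary partial enumerations, without resource bounds. Wright's finite elasticity [16] is a condition for learnability that is preserved by unions, but it gives no bounds on the data, and the substitutable languages lack it.

Three ideas used below have precedents. Karhumäki, Plandowski and Rytter [11] obtain polynomial test sets for morphisms on context-free languages from the redundancy of one corner of a four-dimensional cube. Cube conditions also separate polynomial from exponential generating sets in the theory of algebras with few subpowers [9]. Finally, deleting one string from a product language is a familiar way to force large samples, used for instance in [15].

## 2 Background

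### 2.1 Learning under Interference

A *text* for a language is an enumeration of its strings, possibly with pauses [6]. A *learner* maps finite sequences of strings to hypotheses, which are finite representations of languages. It *converges* to a language $H$ on a text if all but finitely many of its hypotheses represent $H$. A *class* may contain languages over different finite alphabets, and the learner is told the alphabet.

Following [10], a class $C$ is **weakly robust** in the presence of $D$ if some learner has the following property. For all $L\in C$ and $M\in D$, there is a language $H$ with $H\cap M=L\cap M$ to which it converges on all texts for $L\cap M$. The class is **strongly robust** if moreover $H\in C$. Any $H$ with $L\cap M\subseteq H\subseteq L$ satisfies the required equation. We write $C\Cap D$ and $C\Cup D$ for the pointwise intersection and union of two classes.

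We measure data by characteristic samples [7].

**Definition 1.** A finite set $T\subseteq L\cap M$ is **characteristic** for $(L,M)$ and a given learner if the hypothesized language $H$ satisfies $H\cap M=L\cap M$ whenever the set $S$ of strings seen satisfies $T\subseteq S\subseteq L\cap M$.

A class $C$ is **robust with $f(n)$ examples** if one learner has a characteristic set of at most $f(n)$ strings for every pair $(L,M)$ such that $L\in C$ and $L\cap M$ has a grammar of size at most $n$.

Ordinary learning is the case $M=\Sigma^*$. We write $\|S\|=\sum_{w\in S}(|w|+1)$. A learner is *polynomial-time* if both constructing its hypothesis and testing a string against that hypothesis take polynomial time.

### 2.2 Grammars and Types

A *grammar* is a context-free grammar whose right sides have length at most two. Its *size* is its number of rules. It is *right-linear* if its rules have the forms $A\to aB$, $A\to a$ and $A\to\varepsilon$, so that it is a nondeterministic automaton.

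A *typing* is a morphism $h$ from $\Sigma^*$ to a finite monoid. We call $h(w)$ the *type* of $w$ and write $\mu$ for the size of the monoid. The *standard typing* has $\mu=2$ and distinguishes only $\varepsilon$ from the nonempty strings.

The *thickness* $\tau$ of a grammar is the least number such that a nonterminal deriving a string of some type derives one of that type of length at most $\tau$. For the standard typing and no $\varepsilon$-rules, this is the usual thickness. *Polynomial data* means characteristic sets of total length polynomial in size and thickness [4]. A right-linear grammar of size $n$ has $\tau\le n\mu$.

### 2.3 Language Classes

A language is strictly $k$-local ($\mathrm{SL}_k$) if it is defined by forbidding factors of length at most $k$, with word edges marked. It is strictly $k$-piecewise ($\mathrm{SP}_k$) if it is defined by forbidding subsequences of length at most $k$. The class $\mathrm{TSL}_k$ applies an $\mathrm{SL}_k$ constraint after erasing the letters outside some tier, and $\mathrm{MTSL}_k$ is its closure under intersection. The locally and piecewise testable classes $\mathrm{LT}_k$ and $\mathrm{PT}_k$ are as in [10].

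A regular language $L$ is *$k$-reversible* if $u_1vw,u_2vw\in L$ and $|v|=k$ imply that $u_1v$ and $u_2v$ have the same continuations in $L$ [1]. A language $L$ is *$h$-substitutable* if, whenever $h(x)=h(y)$,
$$\alpha y\beta,\ \alpha x\beta,\ \alpha' y\beta'\in L\implies \alpha' x\beta'\in L .$$
For the standard typing we say *substitutable*.

## 3 Efficient Robustness

### 3.1 Dimension

Fix a typing $h$, and write $[r]=\{1,\dots,r\}$.

**Definition 2.** For $r\ge1$, an **$r$-cube** is a sequence of *blocks* $(x_1,y_1),\dots,(x_m,y_m)$, pairs of strings with $h(x_j)=h(y_j)$, together with a surjective labelling $\pi\colon[m]\to[r]$. The labelling must be *non-crossing*: it has no subsequence $i,i',i,i'$ with $i\ne i'$.

For $I\subseteq[r]$, the **corner** $w_I$ is the concatenation that uses $y_j$ when $\pi(j)\in I$ and $x_j$ otherwise. The corner $w_\varnothing$ is the **apex**. The cube is **flat** if the blocks of each label are consecutive.

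**Definition 3.** A cube is **punctured** in $L$ if its apex is outside $L$ and $w_I\in L$ for every $I\neq\varnothing$. The **dimension** $\dim L$ is the supremum of the $r$ for which some $r$-cube is punctured in $L$, or $0$ if there is none. The **flat dimension** $\dim^\flat L$ uses only flat cubes. For a class, take the supremum over its members.

We use the following facts without comment.

- The *span* of a label is the interval from its first block to its last. Two spans are disjoint, or else one lies between two successive blocks of the other label.
- A constant block $(z,z)$ can be absorbed into a neighbour, and adjacent blocks with the same label can be merged. After merging, $m\le 2r-1$. Indeed, a label of shortest span then has one block, and deleting it and merging again lowers $m$ by at most two.
- A label can be *frozen* by setting $y_j=x_j$ on its blocks and absorbing them. This turns a punctured $(r+1)$-cube into a punctured $r$-cube.

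Thus $\dim L\le d$ exactly when $L$ contains the apex of every $(d+1)$-cube whose other corners it contains. The same holds in the flat case.

**Proposition 1.** *An $h$-substitutable language has dimension at most $1$ under $h$. Under the standard typing:*

1. *Languages in $\mathrm{SL}_k$ or $\mathrm{SP}_k$ have dimension at most $k$.*
2. *A $k$-reversible language has flat dimension at most $k+1$.*
3. *The zero set of a polynomial of degree at most $k$ in the letter counts has dimension at most $k$.*
4. *The set of strings over $\{a,b\}$ containing $a$ has infinite flat dimension.*

*Proof.* Up to renaming labels, a $2$-cube can be written with blocks $(\alpha',\alpha),(x,y),(\beta',\beta)$ labelled $1,2,1$. Substitutability says that it is not punctured.

(1) Suppose the apex of a $(k+1)$-cube contains a forbidden factor or subsequence. Some label $i$ supplies none of the letters of this occurrence. Since empty blocks stay empty, the occurrence survives in $w_{\{i\}}$.

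(2) Take a punctured flat $(k+2)$-cube with one block per label. Each block has $x_j\ne y_j$, so both strings are nonempty, and $z=x_2\cdots x_{k+1}$ has length at least $k$. Both $x_1zy_{k+2}$ and $y_1zy_{k+2}$ are in the language, so $x_1z$ and $y_1z$ have the same continuations. As $y_1zx_{k+2}$ is in the language, so is the apex, a contradiction.

(3) In a $(k+1)$-cube, the letter counts of $w_I$ are affine functions of the indicator vector of $I$. A polynomial $p$ of degree at most $k$ in these counts therefore satisfies $\sum_I(-1)^{|I|}p(w_I)=0$.

(4) Take $r$ blocks $(b,a)$ with distinct labels. □

### 3.2 Composition

We need the finite unions theorem, which follows from Hindman's theorem [8] by compactness. For all $k,s$ there is a number $N(k,s)$ with the following property. Whenever the nonempty subsets of $[N(k,s)]$ receive $s$ colours, there are nonempty sets $B_1,\dots,B_k$ with $\max B_i<\min B_{i+1}$ all of whose nonempty unions have the same colour.

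**Theorem 1.**

1. *Any intersection of languages of dimension at most $d$ has dimension at most $d$.*
2. *A union of $s$ such languages has dimension at most $(N(d+1,s)-1)^2$.*
3. *For every total sequential function $f$ and typing $h$, there is a typing $h'$ such that the dimension of $f^{-1}(L)$ under $h'$ is at most that of $L$ under $h$, for every $L$.*

*The same holds for flat dimension, with the bound $N(d+1,s)-1$ in (2).*

*Proof.* (1) A cube punctured in an intersection is punctured in any member that omits its apex.

(2) Put $N=N(d+1,s)$. Suppose an $r$-cube with $r>(N-1)^2$ is punctured in $L_1\cup\dots\cup L_s$. Ordered by inclusion, its spans contain an antichain or a chain of size $N$. For a flat cube, $r\ge N$ already gives an antichain. Freeze the other labels. Number the remaining ones from left to right for an antichain, and from the outside inwards for a chain. In both cases, for every $i$, the blocks with labels at least $i$ are consecutive.

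Colour each nonempty $I\subseteq[N]$ by an index $j$ with $w_I\in L_j$. Take $B_1,\dots,B_{d+1}$ whose unions all have some colour $j$. Freeze the labels outside these sets, and rename those in $B_i$ as $i$. The blocks with labels at least $i$ are still consecutive. Hence no label lies between two occurrences of a larger one, and the labelling is non-crossing. In the antichain case it is flat. This $(d+1)$-cube is punctured in $L_j$, a contradiction.

(3) Take a deterministic transducer for $f$. Let $h'(u)$ record, for each state, the state reached on $u$ and the $h$-type of the output produced. These records compose, so $h'$ is a typing. In an $h'$-cube, the state at each block boundary is the same for all corners. The outputs therefore form an $h$-cube with the same labels, and it is punctured in $L$ if the original is punctured in $f^{-1}(L)$. □

Passing to the product of two typings cannot raise a dimension, so classes with different typings can be combined.

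For a concrete bound, colour each pair $0\le i<j\le5$ by the colour of $\{i+1,\dots,j\}$. A monochromatic triangle shows that we may take $N(2,2)=5$. So a union of two substitutable languages has dimension at most $16$.

The language $K=\{a^ib^jc^k:i=j\text{ or }j=k\}$ has dimension at most two. It is the intersection of $a^*b^*c^*\in\mathrm{SL}_2$ with the zero set of $(|w|_a-|w|_b)(|w|_b-|w|_c)$. Yet for any typing there are distinct $i,j\ge1$ with $h(a^i)=h(a^j)$. The strings $a^i$, $a^j$ and $a^ib^i$ are in $K$ and $a^jb^i$ is not, so $K$ is not $h$-substitutable.

### 3.3 Test Sets

Fix $d\ge1$ and a typing. We now define a small subset $T_d(G)$ of the language of a grammar $G$ of size $n$ and thickness $\tau$. Constants in $O(\cdot)$ depend only on $d$ and $\mu$. If $\mathcal L(G)$ is empty, so is $T_d(G)$.

**Preparing the grammar.** Split each nonterminal into one copy per type, deriving its strings of that type. Treat all copies of the start symbol as start symbols, and discard useless symbols. Let $y_A$ be the shortlex-least string derived from $A$. Add the rules $A\to y_A$, and all rules obtained by writing $y_B$ for some occurrences of nonterminals $B$ on a right side.

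These additions change no derived language. There are at most $n\mu$ nonterminals and $5n\mu^2$ rules. A right side has at most two nonterminals, and its terminals are consecutive and number at most $2\tau+2$.

**Fragments.** A *fragment* is a partial derivation tree whose nodes are labelled by rules. Each nonterminal occurrence on the right side of a node is either attached to a child or left as a *hole*. We allow the trivial fragment, with no nodes and one hole. A *leaf* is a node whose right side has no nonterminal. A *subfragment* is a nonempty connected set of nodes, viewed as a fragment. A *derivation* is a fragment without holes rooted at a start symbol.

If a fragment derives $u_0B_1u_1\cdots B_ku_k$ from $A$, its *yield* is $(u_0,\dots,u_k)$ and its *profile* is
$$(A;\ B_1,\dots,B_k;\ h(u_0),\dots,h(u_k)).$$
Replacing a subfragment by a fragment of the same profile preserves the profile of the whole.

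**Lemma 1.** *Let $F_1,\dots,F_r$ be disjoint subfragments of a derivation, and let $F_i'$ have the profile of $F_i$. Let $w_I$ be the string derived after replacing $F_i$ by $F_i'$ for all $i\in I$. These strings are the corners of an $r$-cube, which can be taken flat if $G$ is right-linear.*

*Proof.* Pair the components of the yield of $F_i$ with those of $F_i'$, and label these blocks $i$. All other material is constant. Of two disjoint subfragments, either one lies entirely to the left of the other, or one lies below a single hole of the other. So the labelling is non-crossing. In the right-linear case every yield is $(u)$ or $(u,\varepsilon)$, and discarding the second components leaves one block per label. □

**Simplification.** Cut the sentential form of a fragment as $v_0z_1v_1\cdots z_mv_m$, where the $z_i$ are its holes and the right sides of its leaves, from left to right. Its *key* is
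$$(\text{number of nodes},\ v_0,z_1,v_1,\dots,z_m,v_m),$$
with holes read as $\varepsilon$. Keys are compared lexicographically, and strings by shortlex order. Only finitely many fragments have a key below a given one.

A *simplification* replaces a subfragment $F$ by a fragment $F'$ in one of three ways.

- (a) $F$ is a leaf $A\to z$ with $z\ne y_A$, and $F'$ is the leaf $A\to y_A$.
- (b) $F$ is a node together with a child leaf $B\to y_B$, and $F'$ is the single node with $y_B$ written for that occurrence of $B$.
- (c) Neither $F$ nor $F'$ has a leaf, they have the same profile, and $F'$ has the smaller key.

A fragment is **reduced** if it admits no simplification. Subfragments of reduced fragments are reduced.

**Lemma 2.**

1. *A simplification within a fragment $E$ preserves the profile of $E$ and lowers its key.*
2. *A reduced fragment containing a leaf is a single node $A\to y_A$.*
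3. *Reduced fragments with the same profile have the same yield.*
4. *A reduced fragment with one hole is a path of fewer than $n\mu^3$ nodes.*

*Proof.* (1) In each case $F'$ has the profile of $F$. Step (a) lowers one $z_i$ and changes nothing else. Step (b) removes a node. In step (c), assume the number of nodes is unchanged. At or below each hole of $F$ there is a hole or leaf of $E$. So the components $u_0,\dots,u_k$ of the yield of $F$ lie in distinct segments $v_j$ of $E$, in order. The first component that changes becomes smaller. Shortlex order is compatible with concatenation, so the first segment that changes becomes smaller.

(2) Otherwise (a) or (b) applies.

(3) A fragment without holes has a leaf, so (2) applies. A reduced fragment with holes has no leaf, by (2). By (c), it has the least key among leafless fragments of its profile, and that key determines its yield.

(4) A leafless fragment with one hole is a path. Its initial segments, including the trivial one, have at most $n\mu^3$ different profiles. If two had the same profile, (c) would replace the longer by the shorter. □

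By (1), every fragment $F$ can be simplified repeatedly to a reduced fragment $F^\circ$ of the same profile. If $F$ is a non-reduced subfragment of $E$, replacing it by $F^\circ$ lowers the key of $E$.

**Definition 4.** The **defect** $\delta(E)$ of a fragment is the least number of nodes whose removal leaves only reduced components. The **test set** $T_d(G)$ consists of the strings of the derivations of defect at most $d$.

The next lemma says that a fragment of large defect can be simplified in many independent places without raising the defect.

**Lemma 3.** *A fragment $E$ of defect $k$ has disjoint non-reduced subfragments $F_1,\dots,F_k$ such that replacing any selection of them by the corresponding $F_i^\circ$ gives a fragment of defect at most $k$.*

*Proof.* We use the standard greedy method for packing subtrees. Let $R$ initially contain all nodes. While $R$ is nonempty and not reduced, choose a deepest $v\in R$ such that the nodes of $R$ at or below $v$ form a non-reduced subfragment. Call this subfragment $F_i$ and remove it from $R$. The process gives $F_1,\dots,F_{k'}$ and a remainder which is empty or reduced.

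By the choice of $v$, removing the top node of $F_i$ leaves only reduced components of $F_i$. Every edge between two different parts enters the top node of some $F_i$. Removing these top nodes shows that $k\le k'$. Conversely, any set of nodes whose removal leaves only reduced components meets every $F_i$. So $k=k'$.

After any selection of replacements, remove the top node of each remaining $F_i$ and of each inserted nontrivial $F_i^\circ$. This again cuts every edge between different parts and leaves only reduced components. □

**Lemma 4.** *A fragment with defect at most $2d+1$ and at most $d+1$ holes can be partitioned into at most $11d+5$ single nodes and at most $12d+6$ reduced fragments with one hole.*

*Proof.* We may assume there are at least two nodes. Let $P$ be a set of nodes witnessing the defect. By Lemma 2(2), each leaf is in $P$ or is a child of a node in $P$. So there are at most $4d+2$ leaves. The number of nodes with two nonterminals on the right is one less than the number of leaves and holes, hence at most $5d+2$.

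Take these nodes, the leaves and $P$ as the single nodes. The other nodes form paths, which are reduced because they avoid $P$. Each path ends directly above its own single node or hole. □

**Lemma 5.** *The set $T_d(G)$ has $O(n^d)$ strings, each of length $O(n(\tau+1))$, and is computable from $G$. The terminal string of every rule is a factor of one of its members. If $d\ge2$, so is each component of the yield of a reduced fragment with one hole.*

*Proof.* Take a derivation and a set $P$ of at most $d$ nodes witnessing its defect. Contracting the components outside $P$ gives an ordered tree with at most $3d+1$ vertices. The root and hole nonterminals of each component are determined by this tree, the start symbol and the rules at $P$. The profiles of the components involve at most $3d+1$ types in all. By Lemma 2(3), these data determine the string. There are $O(n^d)$ choices of rules and $O(1)$ choices of the rest.

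By Lemmas 4 and 2(4), such a derivation has $O(n)$ nodes, which gives the length bound. Being reduced is decidable, so $T_d(G)$ is computable.

Every nonterminal $A$ is the hole of a reduced one-hole fragment rooted at a start symbol. Attach to that hole any rule for $A$, and fill the remaining holes with leaves $B\to y_B$. This derivation has defect at most one. Alternatively, attach a nontrivial reduced one-hole fragment and fill its hole with a leaf. Removing the top node of that fragment and the leaf shows that the defect is at most two. □

### 3.4 The Learner

Closing a sample under completion of $(d+1)$-cubes would be safe. However, unfolding the justification of a string may involve exponentially many other strings. The learner therefore completes cubes only within a set of polynomial size.

**Definition 5.** For a finite set $S$ and a string $w$, let $U(S,w)$ be the set of concatenations of at most $45d$ factors of strings in $S\cup\{w\}$. Start with $Z=S$. As long as possible, add to $Z$ a member of $U(S,w)$ which is the apex of a $(d+1)$-cube whose other corners are in $Z$. Then $w\in H_d(S)$ iff $w\in Z$ at the end. The language $H^\flat_d(S)$ is defined in the same way with flat cubes.

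The hypothesis is the sample under this interpretation, so the computational work lies in the membership test.

**Theorem 2.** *Fix $d\ge1$ and a typing. For every finite set $S$:*

1. *$S\subseteq H_d(S)$, and whether $w\in H_d(S)$ is decidable in time polynomial in $\|S\|+|w|$.*
2. *If $S\subseteq L$ and $\dim L\le d$, then $H_d(S)\subseteq L$.*
3. *If $T_d(G)\subseteq S$, then $\mathcal L(G)\subseteq H_d(S)$.*

*The same holds for $H_d^\flat$, flat dimension and right-linear $G$.*

*Proof.* (1) Put $\ell=\|S\|+|w|+1$. The set $U(S,w)$ has at most $\ell^{90d}$ members, each of length at most $45d\ell$. A cube is specified by its apex, its corner $w_{[d+1]}$, factorizations of these two strings into at most $2d+1$ blocks, and a labelling. There are thus polynomially many cubes to try in each of polynomially many rounds.

(2) Each string added to $Z$ belongs to $L$, by induction.

(3) Fix a derivation $t$ of $w$ in the prepared grammar, and let $Z$ be the final set of Definition 5. First suppose $d\ge2$.

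A *configuration* $(E;t_1,\dots,t_k)$ consists of a fragment $E$ rooted at a start symbol, with $k\le d+1$ holes and $\delta(E)\le 2d+1$, together with full subtrees $t_1,\dots,t_k$ of $t$ that fit these holes. Its *string* is that of the derivation obtained by filling the holes. By Lemmas 4 and 5, this string is a concatenation of at most
$$(11d+5)+2(12d+6)+(d+1)=36d+18\le45d$$
factors of strings in $S\cup\{w\}$. It therefore lies in $U(S,w)$.

We prove that the string of every configuration lies in $Z$. The induction is first on the total number of nodes in the $t_i$, and then on the key of $E$.

*Case 1: $\delta(E)\ge d+1$.* Take $d+1$ of the subfragments given by Lemma 3. Replacing any nonempty selection of them by their reduced forms gives a configuration with the same $t_i$ and a smaller key. Its string is in $Z$ by induction. By Lemma 1, these strings are the other corners of a $(d+1)$-cube whose apex is the present string. So the present string is in $Z$.

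*Case 2: $\delta(E)\le d$ and $k=d+1$.* Let $B_i$ be the $i$th hole. For nonempty $I\subseteq[d+1]$, discard $t_i$ for each $i\in I$ and attach the leaf $B_i\to y_{B_i}$ to $E$ in its place. The defect is at most $d+|I|\le2d+1$, so the result is a smaller configuration. The leaf has the profile of $t_i$. Induction and Lemma 1 again put the present string in $Z$.

*Case 3: $\delta(E)\le d$ and $1\le k\le d$.* Move the top node of $t_1$ into $E$, and replace $t_1$ by the subtrees below that node. The defect and the number of holes each rise by at most one. The result is a smaller configuration with the same string.

*Case 4: $\delta(E)\le d$ and $k=0$.* The string belongs to $T_d(G)\subseteq S$.

The trivial fragment together with $t$ is a configuration with string $w$. Hence $w\in Z$.

Now suppose $d=1$. Call $(\alpha,\beta)$ a *reduced context* of $A$ if it is the yield of a reduced fragment rooted at a start symbol whose only hole is $A$. In that case $\alpha y_A\beta\in T_1(G)$. We show by induction that $\alpha u\beta\in Z$ whenever a full subtree of $t$ derives $u$ from $A$ and $(\alpha,\beta)$ is a reduced context of $A$.

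Let the top rule of the subtree have nonterminals $B_1,\dots,B_k$ on its right side, deriving $s_1,\dots,s_k$. Form $p_i$ by placing this right side between $\alpha$ and $\beta$, and writing $s_j$ for $B_j$ if $j\le i$ and $y_{B_j}$ otherwise. Each $p_i$ is a concatenation of at most five factors of strings in $S\cup\{w\}$. Also $p_0\in T_1(G)$ and $p_k=\alpha u\beta$.

Suppose $p_{i-1}\in Z$, and write $p_{i-1}=\alpha'y_{B_i}\beta'$ and $p_i=\alpha's_i\beta'$. Simplifying the one-hole fragment with yield $(\alpha',\beta')$ gives a reduced context $(\alpha'',\beta'')$ of $B_i$ with the same types. Then $p_i$ is the apex of a $2$-cube whose other corners are $p_{i-1}$, $\alpha''y_{B_i}\beta''$ and $\alpha''s_i\beta''$. The second is in $T_1(G)$ and the third is in $Z$ by induction, so $p_i\in Z$. This completes the induction, and the trivial context gives $w\in Z$.

If $G$ is right-linear, all the cubes used are flat. For $d\ge2$ this is part of Lemma 1, and for $d=1$ it holds because $\beta'=\beta''=\varepsilon$. □

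Suppose that $\dim L\le d$ and that $G$ generates $L\cap M$. Theorem 2 gives
$$T_d(G)\subseteq S\subseteq L\cap M\implies L\cap M\subseteq H_d(S)\subseteq L .$$
So $T_d(G)$ is characteristic for $(L,M)$. In particular, **the context-free languages of dimension at most $d$ are identifiable from positive data in polynomial time and data**. By Theorem 1, this includes the unions of any fixed number of substitutable context-free languages.

Taking $S=T_d(G)$ also explains the name "test set". For every $G$ and every $L$ of dimension at most $d$,
$$T_d(G)\subseteq L\implies\mathcal L(G)\subseteq L.\tag{$*$}$$
The flat analogues hold as well.

Under interference, $H_d(S)$ might keep growing outside $M$. A variant of the learner converges in the sense of [10].

**Corollary 1.** *Suppose $\dim C\le d$ and all members of $C\Cap D$ are context-free, or $\dim^\flat C\le d$ and all are regular.*

1. *$C$ is weakly robust in the presence of $D$, by a polynomial-time learner.*
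2. *It is also weakly robust by a computable learner whose hypotheses are grammars.*
3. *If each finite subset of a member of $C$ has a least superset in $C$, then $C$ is strongly robust in the presence of $D$.*

*Proof.* We treat the first alternative. The second is the same with $H_d^\flat$ and right-linear grammars. Let $X=L\cap M=\mathcal L(G)$, and write $S_{\le\ell}$ for the strings of $S$ of length at most $\ell$.

(1) Conjecture $H_d(S_{\le\ell})$ for the least $\ell$ such that this language contains $S$. By Theorem 2 there is a least $\ell_0$ with $X\subseteq H_d(X_{\le\ell_0})$. Eventually the data contain $X_{\le\ell_0}$ and a string refuting each smaller $\ell$. From then on the hypothesis is fixed, and its language lies between $X$ and $L$.

(2) Enumerate all grammars, and output the first $G'$ with $T_d(G')\subseteq S\subseteq\mathcal L(G')$. The search ends, since a grammar for $S$ qualifies. The learner converges to the first $G'$ with $T_d(G')\subseteq X\subseteq\mathcal L(G')$, and $(*)$ gives $\mathcal L(G')\subseteq L$.

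(3) Conjecture the least superset of $S$ in $C$. Once $T_d(G)\subseteq S$, this is the least superset of $X$ in $C$, by $(*)$. It is therefore fixed and contained in $L$. □

For regular targets, conventional hypotheses can also be found in polynomial time.

**Corollary 2.** *The regular languages of flat dimension at most $d$ are identifiable from positive data in polynomial time and data, with deterministic automata as hypotheses.*

*Proof.* Let $\mathcal A$ be the minimal automaton of $L$, viewed as a grammar, and suppose $T_d(\mathcal A)\subseteq S\subseteq L$. Then $H_d^\flat(S)=L$, so membership queries can be answered. Angluin's algorithm [2] finds $\mathcal A$ from membership and equivalence queries, in time polynomial in the size of $\mathcal A$ and the length of the longest counterexample.

To answer an equivalence query $\mathcal A'$, look for a counterexample among $S$, $T_d(\mathcal A')$, and the corners of one flat $(d+1)$-cube punctured in $\mathcal L(\mathcal A')$, if there is such a cube. This takes polynomial time. The yields of reduced fragments are shortlex-least labels of paths with prescribed ends and type. A cube is found by breadth-first search in the product of $2^{d+1}$ copies of $\mathcal A'$, one per corner, feeding $x_1,y_1,x_2,y_2,\dots$ to the appropriate copies and tracking the types of the current pair.

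Suppose no counterexample is found. Then there is no such cube, since it cannot also be punctured in $L$. So $\mathcal L(\mathcal A')$ has flat dimension at most $d$ and contains $S$, and it therefore contains $H_d^\flat(S)=L$. The reverse inclusion follows from $(*)$.

Every useful state of $\mathcal A$ is visited by a string of $T_d(\mathcal A)$. The whole computation thus has a time bound polynomial in $\|S\|$ and $|\Sigma|$. On any sample for which this bound is exceeded, return the prefix tree automaton of the sample. □

### 3.5 Optimality

We now use the standard typing. A class $C$ is *closed under inverse non-erasing morphisms* if $g^{-1}(L)\in C$ whenever $L\in C$ is a language over $\Sigma$ and the morphism $g\colon\Gamma^*\to\Sigma^*$ erases no letter. In other words, letters may stand for nonempty strings. The $\mathrm{SL}_k$, $\mathrm{SP}_k$, $k$-reversible and substitutable classes all have this property.

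**Theorem 3.** *Let $C$ be closed under inverse non-erasing morphisms, and let $d=\dim C\ge1$.*

1. *If $d$ is finite, then $C$ is robust with $O(n^d)$ examples by a polynomial-time learner, and every learner needs $\Omega(n^d)$ examples.*
2. *If $d$ is infinite, then every learner needs $2^{\Omega(n)}$ examples.*

*The lower bounds hold even if the interfering language is finite and known to the learner. The same statements hold for $d=\dim^\flat C$ and right-linear grammars, and there the interfering language can be taken in $\mathrm{SL}_2$.*

*Proof.* The upper bound follows from Theorem 2 and Lemma 5.

For the lower bounds, take an $r$-cube punctured in some $L\in C$. Delete its empty blocks and merge adjacent blocks with the same label. Each label $i$ keeps a block, since $w_{\{i\}}\ne w_\varnothing$. There are now $m\le2r-1$ blocks, all consisting of nonempty strings.

Let $q\ge2$, and take new letters $a_{j,s}$ for $j\in[m]$ and $s\in[q]$. For $c\in[q]^r$, put
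$$\xi_c=a_{1,c_{\pi(1)}}\cdots a_{m,c_{\pi(m)}},\qquad X=\{\xi_c:c\in[q]^r\}.$$

To generate $X$, use one nonterminal for each label $i$, with one rule for each value of $c_i$. Its right side lists, in order, the letters for the blocks of $i$ and the nonterminals for the maximal spans properly inside the span of $i$. A start rule lists the nonterminals for the maximal spans overall. The total length of the right sides is at most $q(m+r)$. After splitting long rules, the size is at most $3qr$ and the thickness is less than $2r$. If the cube is flat, then $X\in\mathrm{SL}_2$, and it has a right-linear grammar of size $qr$.

Define non-erasing morphisms by $g(a_{j,s})=y_j$ and
$$g_c(a_{j,s})=\begin{cases}x_j&\text{if }s=c_{\pi(j)},\\ y_j&\text{otherwise.}\end{cases}$$
Then $g(\xi_{c'})=w_{[r]}$, and $g_c(\xi_{c'})=w_I$ for $I=\{i:c'_i\ne c_i\}$. Hence
$$g^{-1}(L)\cap X=X,\qquad g_c^{-1}(L)\cap X=X-\{\xi_c\}.$$

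Suppose a characteristic set for $(g^{-1}(L),X)$ omits some $\xi_c$. The sample $X-\{\xi_c\}$ contains this set, and also any characteristic set for $(g_c^{-1}(L),X)$. On that sample, the hypothesis must both include and exclude $\xi_c$. So all $q^r$ strings of $X$ are needed.

For finite $d$, take $r=d$ and $q=\lfloor n/(3d)\rfloor$. For infinite $d$, take $q=2$ and $r=\lfloor n/6\rfloor$. □

For regular classes, it follows that efficient composition with the strictly $2$-local languages alone guarantees efficient composition in general.

**Corollary 3.** *Let $C$ be a class of regular languages closed under inverse non-erasing morphisms, and measure targets by right-linear grammars. The following are equivalent.*

1. *$C$ has finite flat dimension.*
2. *Some learner for $C\Cap\mathrm{SL}_2$ has characteristic sets of polynomially many strings.*
3. *Every class built by finitely many applications of $\Cap$ and $\Cup$, from $C$ and from regular classes of finite flat dimension, is identifiable from positive data in polynomial time and data.*

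*Proof.* Theorems 1 and 2 show that (1) implies (3). Proposition 1 shows that (3) implies (2). If (1) fails, then for $q=2$ and every $r$, the languages $X$ and $X-\{\xi_c\}$ in the preceding proof belong to $C\Cap\mathrm{SL}_2$. The target $X$ then has size at most $2r$ and needs $2^r$ examples. □

Consider the languages $\Sigma^*B\Sigma^*$ with $B\subseteq\Sigma$. They form a class closed under inverse non-erasing morphisms, of infinite flat dimension by Proposition 1. They belong to $\mathrm{LT}_1$, $\mathrm{PT}_1$ and $\mathrm{TSL}_2$. These three classes therefore need exponentially many examples under strictly local interference, although the first two are strongly robust [10].

Since $\mathrm{TSL}_2\Cap\mathrm{SL}_2\subseteq\mathrm{MTSL}_2$, the proof also shows that every learner for $\mathrm{MTSL}_2$ needs $2^r$ examples on some target with $2r$ letters and $2r$ rules. An exponential cost for multiple tiers is thus unavoidable. By contrast, if the tier of a $\mathrm{TSL}_k$ language is known, Theorem 1(3) gives it dimension at most $k$ under a typing with two types. Then $O(n^k)$ examples suffice.

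Finally, the requirement that the observable language be context-free cannot simply be dropped.

**Proposition 2.** *There is a substitutable context-free language $M$ in whose presence the substitutable context-free languages are not weakly robust.*

*Proof.* In the three-state automaton for $R=a^*eb^*fc^*$, each letter labels one transition. A context therefore fixes the states at both ends of a factor, so $R$ is substitutable. Equalities between letter counts are substitutable, and intersection preserves the property. Hence the context-free languages
$$L=\{a^ieb^ifc^j:i,j\ge0\},\qquad M=\{a^ieb^jfc^j:i,j\ge0\}$$
are substitutable.

Every subset $Y$ of $L\cap M$ is also substitutable. Indeed, if $\alpha x\beta$ and $\alpha y\beta$ are distinct members of $Y$, then $\alpha\in a^*$ and $\beta\in c^*$. Each of $x$ and $y$ then contains a whole factor $eb^if$, and so has only one context in $Y$.

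Intersecting the hypotheses of a weakly robust learner with $M$ would identify the infinite language $L\cap M$ and all its finite subsets. Gold [6] showed that this is impossible. □

## 4 Conclusions

For classes closed under inverse non-erasing morphisms, one invariant determines the cost of learning under interference. Dimension $d\ge1$ costs $\Theta(n^d)$ examples, and infinite dimension costs at least exponentially many. One polynomial-time learner attains the upper bound. Finite dimension is preserved by pointwise intersection and union, so efficient learners for combined classes follow from bounds on their parts.

The results have three limitations. First, for context-free targets the polynomial-time learner returns a recognizer, and we obtain a context-free grammar only without a time bound. Second, the degree of its running time is large, as are the general bounds for unions. Third, the lower bounds let the alphabet grow with $n$. This is necessary for the theorem as stated, since $\mathrm{LT}_k$ over a fixed alphabet is a finite class of infinite dimension.

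It remains open whether context-free grammars can be produced in polynomial time, and how fast dimension really grows under union. It would also be interesting to know whether cubes with crossing labels give a similar theory for multiple context-free grammars.

## References

[1] Angluin, D.: Inference of reversible languages. Journal of the ACM 29(3), 741–765 (1982)

[2] Angluin, D.: Learning regular sets from queries and counterexamples. Information and Computation 75(2), 87–106 (1987)

[3] Clark, A., Eyraud, R.: Polynomial identification in the limit of substitutable context-free languages. Journal of Machine Learning Research 8, 1725–1745 (2007)

[4] Eyraud, R., Heinz, J., Yoshinaka, R.: Efficiency in the identification in the limit learning paradigm. In: Topics in Grammatical Inference, pp. 25–46. Springer (2016)

[5] Fernau, H.: Identification of function distinguishable languages. In: Algorithmic Learning Theory. LNAI, vol. 1968, pp. 116–130. Springer (2000)

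[6] Gold, E.M.: Language identification in the limit. Information and Control 10(5), 447–474 (1967)

[7] de la Higuera, C.: Characteristic sets for polynomial grammatical inference. Machine Learning 27, 125–138 (1997)

[8] Hindman, N.: Finite sums from sequences within cells of a partition of N. Journal of Combinatorial Theory, Series A 17(1), 1–11 (1974)

[9] Idziak, P., Marković, P., McKenzie, R., Valeriote, M., Willard, R.: Tractability and learnability arising from algebras with few subpowers. SIAM Journal on Computing 39(7), 3023–3037 (2010)

[10] Kaelbling, P., Lambert, D., Heinz, J.: Robust identification in the limit from incomplete positive data. In: Fundamentals of Computation Theory. Springer (2023)

[11] Karhumäki, J., Plandowski, W., Rytter, W.: Polynomial size test sets for context-free languages. Journal of Computer and System Sciences 50(1), 11–19 (1995)

[12] Kleinberg, J., Wei, F.: Language generation and identification from partial enumeration: tight density bounds and topological characterizations. arXiv:2511.05295 (2025)

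[13] Kobayashi, S., Yokomori, T.: Learning approximately regular languages with reversible languages. Theoretical Computer Science 174, 251–257 (1997)

[14] Kuriyama, T.: Distributional learning of context-free languages under fixed finite-semigroup typing. arXiv:1409.6247, revised version

[15] Kuriyama, T.: The value of finite observation in positive-data learning of multiple context-free languages. arXiv:2605.11644 (2026)

[16] Wright, K.: Identification of unions of languages drawn from an identifiable class. In: Proceedings of the Second Annual Workshop on Computational Learning Theory, pp. 328–333 (1989)

[17] Yoshinaka, R.: Identification in the limit of k,l-substitutable context-free languages. In: Grammatical Inference: Algorithms and Applications. LNCS, vol. 5278, pp. 266–279. Springer (2008)

[18] Yoshinaka, R.: General perspective on distributionally learnable classes. In: Proceedings of the 14th Meeting on the Mathematics of Language (2015)
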